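\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ev}{ev}

\begin{document}

\title{The averaging iteration for the matrix geometric mean:\\ an extension and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arithmetic-harmonic iteration for the geometric mean of two matrices is known to produce Pad\'e approximants of the square root whose degree doubles at each step. We study how far this fact extends. We consider all rational iterations with bounded memory, a bounded number of operations per step and arbitrary step-dependent coefficients, in which each step multiplies the degree of the iterate by at least a fixed factor greater than one. Let $f$ be a nonrational power series which is a quotient of two holonomic series. We prove that the iterates can all be diagonal or next-to-diagonal Pad\'e approximants of $f$ if and only if $f$ is quadratic over $\C(z)$. We also prove that they can all be relative minimax approximants of type $(n-1,n)$ to $z^{-t}$, $0<t<1$, on a fixed positive interval if and only if $t=1/2$. Applications to the weighted geometric mean and to Gaussian quadrature are given.
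\end{abstract}

\section{Introduction}\label{sec:intro}

If two positive numbers are repeatedly replaced by their arithmetic and harmonic means, their product does not change and both tend to its square root. The same procedure works for Hermitian positive definite matrices: starting from $A_0=A$ and $B_0=B$, the sequences
\begin{equation}\label{eq:av}
A_{k+1}=\tfrac12(A_k+B_k),\qquad B_{k+1}=2(A_k^{-1}+B_k^{-1})^{-1}
\end{equation}
converge to the geometric mean $A\#B=A(A^{-1}B)^{1/2}$.

Iannazzo \cite[Sec.~5]{ian} identified the iterates. One has $A_k=A\,r_k(A^{-1}B)$, where $r_k$ is the $[2^{k-1},2^{k-1}-1]$ Pad\'e approximant of $z^{1/2}$ at $1$, and $B_k$ is the Gauss--Chebyshev rule with $2^{k-1}$ nodes for an integral representation of $A\#B$. Thus a fixed amount of work doubles the degree of an approximant of the highest possible order. At the end of \cite{ian} it is asked whether this link between iterations, Pad\'e approximation and Gaussian quadrature holds more generally, and whether rational minimax approximants obey a recurrence.

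For the square root the second question has a positive answer: a suitably scaled Newton iteration generates Zolotarev's minimax approximants. This goes back to Rutishauser \cite{rut} and Ninomiya \cite{nin}, and has been developed for matrices by Nakatsukasa and Freund \cite{nf} and Gawlik \cite{gaw1}. For the weighted mean $A\#_tB=A(B^{-1}A)^{-t}$, the Gauss--Jacobi rules have been studied by Fasi and Iannazzo \cite{fi}. For $p$th roots with $p>2$, Gawlik \cite{gaw2} and Gawlik and Nakatsukasa \cite{gn} point out that their recursions no longer give the minimax approximants. To our knowledge, no earlier result rules out the possibility that some other iteration, perhaps with auxiliary sequences and well-chosen parameters, generates the Pad\'e or the minimax approximants.

We settle this for both families. Call a sequence of rational functions \emph{fast} if it is generated by a rational iteration with bounded memory and bounded cost per step, and each step multiplies the degree by at least a fixed $\theta>1$. The coefficients may change arbitrarily from step to step (Definition \ref{def:fast}). Our results are the following.

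First, the theorem of \cite{ian} extends to every power series which is quadratic over $\C(z)$, once the Newton step is followed by a secant step (Theorem \ref{thm:add}).

Second, and this is the main result, it extends no further among the nonrational quotients of holonomic series. Such a series has a fast sequence of diagonal or next-to-diagonal Pad\'e approximants if and only if it is quadratic (Theorem \ref{thm:main}). This class contains all algebraic series, all real powers, the logarithm, the exponential and the moment series of the classical weights. In the nonquadratic case a fast sequence cannot attain the Pad\'e order even asymptotically, and $k$ doublings with bounded memory need at least a constant times $k^2$ operations.

Third, for $0<t<1$, the function $z^{-t}$ has a fast sequence of relative minimax approximants of type $(n-1,n)$ on a fixed positive interval if and only if $t=1/2$. The same holds for multipoint Pad\'e approximants of this type with arbitrary nodes in the interval (Theorem \ref{thm:minimax}).

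The negative results concern iterations in which every iterate is an approximant of the stated kind. They are not lower bounds for computing $A\#_tB$ through other approximants, or for evaluating a single approximant by an unrestricted program.

The first result is an elementary version of a known principle, namely the relation between convergents of quadratic irrationals and composition of quadratic forms; see Shanks \cite{sha} and, for Pad\'e approximants, Zannier \cite{zan}. Newton and Householder iterates that are convergents are studied in \cite{abcm,kojh}. The closest precedent we know for the converse is due to Kung \cite{kung}: a stationary iteration for an algebraic number has the largest possible multiplicative efficiency only if the number is rational or quadratic. Our proof of the second result uses the Wronskian method of Chudnovsky and Chudnovsky \cite{cc}, Osgood \cite{osg} and Steinmetz \cite{ste}. We apply it on a hypersurface, in the spirit of the geometric uses of the subspace theorem \cite{fw}. The third result rests on a limit of Mehler--Heine type and on Siegel's theorem on Bessel functions \cite{sie}.

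Section \ref{sec:prop} defines the iterations and proves two algebraic lemmas. Section \ref{sec:quad} treats quadratic functions. Sections \ref{sec:pade} and \ref{sec:minimax} contain the converse for Pad\'e and for minimax approximants, respectively. Applications are collected in Section \ref{sec:appl} and open questions in Section \ref{sec:concl}.

We end the introduction with some notation. Let $K=\C(z)$. The degree of $r\in K$ is the larger of the degrees of its numerator and denominator in lowest terms, and $\ord$ is the order of vanishing at $0$. A series $f\in\C[[z]]$ is \emph{quadratic} if $[K(f):K]=2$. It is \emph{holonomic} if it satisfies a nontrivial linear differential equation over $K$; convergence is not required. A \emph{Pad\'e approximant of index} $n\ge1$ is a quotient $r=P/Q$ of polynomials such that
\begin{equation}\label{eq:pade}
\deg P\le n,\qquad \deg Q\le n,\qquad Q\ne0,\qquad Qf-P=O(z^{2n}).
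\end{equation}
This covers the entries $[n-1,n]$, $[n,n-1]$ and $[n,n]$ of the Pad\'e table. A common factor of $P$ and $Q$ has degree at most $n-\deg r$, and cancelling it gives
\begin{equation}\label{eq:order}
\ord(f-r)\ge n+\deg r\ge2\deg r.
\end{equation}
For a multi-index $\alpha$ and a scalar $y$ we write $(x-y)^\alpha=\prod_i(x_i-y)^{\alpha_i}$.

\section{Some properties of rational iterations}\label{sec:prop}

An \emph{iteration with memory} $m$ is a sequence $X_0,X_1,\ldots$ in $K^m$ such that
\[
X_{k+1}=\Phi_k(z,X_k),\qquad k=0,1,2,\ldots
\]
Here the components of $\Phi_k$ are quotients of polynomials in $\C[z,x_1,\ldots,x_m]$, with a common denominator whose value at $X_k$ is a nonzero element of $K$. The largest total degree of these polynomials is the \emph{degree of the step}. The iteration \emph{generates} the sequence $r_k$ of the first components of $X_k$.

A step made of $L$ multiplications and divisions, and of any number of linear combinations, has degree at most $2^L$. Indeed, if all the available quantities are kept over a common denominator, one multiplication or division at most doubles the degrees.

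\begin{Def}\label{def:fast}
A sequence of nonconstant rational functions $r_k$ is \emph{fast} if it is generated by an iteration with finite memory and steps of bounded degree, and there is $\theta>1$ such that $\deg r_{k+1}\ge\theta\deg r_k$ for all $k$.
\end{Def}

No relation between the maps $\Phi_k$ is assumed. The model therefore includes coupled iterations such as \eqref{eq:av}, multi-term recurrences, cyclic reduction, and all their scaled versions. Its one useful constraint is that consecutive iterates are algebraically dependent.

\begin{lemma}\label{lem:elim}
Consider an iteration with memory $m$.
\begin{enumerate}
\item[(a)] The composition of $j$ consecutive steps of degree at most $d$ is a step of degree at most $(2d)^j$. In particular, if $(r_k)$ is fast, then so is $(r_{jk})$ for each fixed $j\ge1$.
\item[(b)] There is $\gamma=\gamma(m)$ with the following property. If $\Phi_k,\ldots,\Phi_{k+m-1}$ have degree at most $d$, then $F(z,r_k,\ldots,r_{k+m})=0$ for a nonzero complex polynomial $F$ of total degree at most $(2d)^\gamma$.
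\end{enumerate}
\end{lemma}
\begin{proof}
Substitute a step of degree $d'\ge1$ into a step of degree $d$, and multiply numerators and denominator by the $d$th power of the inner denominator. The degrees are at most $d(d'+1)\le2dd'$, and the new denominator does not vanish at the initial state. This proves (a).

By (a), $r_{k+j}=R_j(z,X_k)$ for $0\le j\le m$, where the $R_j$ have a common denominator $M$ with $M(z,X_k)\ne0$, and all degrees are at most $E=(m+1)(2d)^m$. The linear map $F\mapsto M^DF(z,R_0,\ldots,R_m)$ sends polynomials of degree at most $D$ in $m+2$ variables to polynomials of degree at most $(E+1)D$ in $m+1$ variables. The first space has dimension greater than $D^{m+2}/(m+2)!$, and the second has dimension at most $((E+2)D)^{m+1}$. So the kernel is nonzero for $D=(m+2)!\,(E+2)^{m+1}$.
\end{proof}

The next lemma is what separates quadratic functions from the others. It says that a polynomial cannot vanish to almost half of its weighted degree at three points of the diagonal, if the weights are well separated.

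\begin{lemma}\label{lem:three}
Given $m\ge1$ and $\theta>1$, there is $\gamma>0$ with the following property. Let $\bn=(n_1,\ldots,n_m)$ have positive entries with $n_{i+1}\ge\theta n_i$. Let $\bD=(D_1,\ldots,D_m)$ have integer entries in $[0,D]$, with $D_m\ge1$, and put $\eps=(2D)^{-\gamma}$. Let $y_1,y_2,y_3$ be distinct elements of a field containing $\C$, and let $F(x_1,\ldots,x_m)$ be a polynomial over this field with $\deg_{x_i}F\le D_i$. Suppose that, for $j=1,2,3$, every monomial $(x-y_j)^\alpha$ occurring in the Taylor expansion of $F$ at $(y_j,\ldots,y_j)$ satisfies
\begin{equation}\label{eq:half}
\langle2\alpha-\bD,\bn\rangle\ge-\eps n_m.
\end{equation}
Then $F=0$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the M\"obius map sending $0,1,\infty$ to $y_1,y_2,y_3$, let $\ell$ be its denominator, and set
\[
\wt F(x)=F(\varphi(x_1),\ldots,\varphi(x_m))\prod_i\ell(x_i)^{D_i}.
\]
The polynomials $\ell_j=\ell\cdot(\varphi-y_j)$, $j=1,2,3$, are nonzero multiples of $x$, $x-1$ and $1$, respectively. For each $j$, the polynomial $\wt F$ is a combination of products $\prod_i\ell_j(x_i)^{\alpha_i}\ell(x_i)^{D_i-\alpha_i}$ with $\alpha$ satisfying \eqref{eq:half}.

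Let $\beta$ be an exponent occurring in the expansion of $\wt F$ in the monomials $x^\beta$, or in the monomials $(x-1)^\beta$. Taking $j=1$ or $j=2$ shows that $\beta\ge\alpha$ componentwise for some $\alpha$ as in \eqref{eq:half}. Taking $j=3$ shows that $\beta\le\bD-\alpha'$ for some $\alpha'$ as in \eqref{eq:half}. Hence
\[
|\langle2\beta-\bD,\bn\rangle|\le\eps n_m.
\]

Let the rows of a matrix $M$ be a maximal independent set among these integer vectors $2\beta-\bD$. The vector
\[
\nu=\bigl(I-M^T(MM^T)^{-1}M\bigr)\bn/n_m
\]
is orthogonal to all of them (if they are all zero, take $\nu=\bn/n_m$). The entries of $M$ are at most $D$ in modulus and $\det(MM^T)\ge1$. By Cramer's rule, $\|\nu-\bn/n_m\|_\infty\le(2D)^{C}\eps$ with $C=C(m)$. Choose $\gamma$ so that this is less than $(1-1/\theta)/2$. Then $\nu_m$ differs from $0,\nu_1,\ldots,\nu_{m-1}$.

Put $E=\sum_i\nu_ix_i\partial_i$, $S_j=\sum_i\nu_i^j\partial_i$ and $w=\langle\bD,\nu\rangle/2$. Euler's identity, applied to the two expansions, gives $E\wt F=w\wt F$ and $(E-S_1)\wt F=w\wt F$. Thus $S_1\wt F=0$. Since $S_{j+1}=S_jE-ES_j$, we get $S_j\wt F=0$ for all $j\ge1$. By Lagrange interpolation, $\partial_m$ is a linear combination of the $S_j$, so $\wt F$ does not depend on $x_m$.

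Undoing the change of variables, we find that $(x_m-y_3)^{D_m}$ divides $F$. By symmetry, so does $(x_m-y_1)^{D_m}$. Since $\deg_{x_m}F\le D_m<2D_m$, we conclude that $F=0$.
\end{proof}

Two points are not enough. For $\bn=(1,2)$ and $\bD=(2,1)$, the polynomial $x_1^2-2x_1x_2+z$ satisfies \eqref{eq:half} with $\eps=0$ at $y=\pm\sqrt z$. This polynomial is the relation between two consecutive Newton iterates for the square root.

\section{An algorithm for quadratic functions}\label{sec:quad}

Let $f\in\C[[z]]$ be quadratic, with $af^2+bf+c=0$, where $a\ne0$, $b$ and $c$ are polynomials of degree at most $d$. Let $\bar f=-b/a-f$ be the other root. For $x,y\in K$ define
\[
x\oplus y=\frac{axy-c}{a(x+y)+b}\in K\cup\{\infty\},\qquad \xi(x)=\frac{x-f}{x-\bar f},
\]
and let $\infty$ be the neutral element, with $\xi(\infty)=1$. Then $x\oplus y$ is a step of the secant method for the quadratic equation, and $x\oplus x$ is a Newton step. The identity
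\begin{equation}\label{eq:sec}
a(x-f)(y-f)=(axy-c)-(a(x+y)+b)f
\end{equation}
shows that the numerator and denominator of $x\oplus y$ never vanish together, and that $\xi(x\oplus y)=\xi(x)\xi(y)$.

\begin{theorem}\label{thm:add}
For each $n\ge1$ let $r_n$ be any Pad\'e approximant of index $n$ of the quadratic series $f$. Then $n-d\le\deg r_n\le n$, and for all $n,l\ge1$,
\begin{equation}\label{eq:add}
r_{n+l}=r_n\oplus r_l\oplus\tau_{n,l},
\end{equation}
where $\tau_{n,l}$ is either $\infty$ or a rational function of degree at most $3d$. In particular, the functions $r_{2^k}$ with $2^k\ge2d$ form a fast sequence, generated with memory one.
\end{theorem}
\begin{proof}
Write $r_j=P_j/Q_j$ as in \eqref{eq:pade}, and put $e_j=Q_jf-P_j$ and $\bar e_j=Q_j\bar f-P_j$. Then $\xi(r_j)=e_j/\bar e_j$. Since $a\bar f=-b-af$, the product $a\bar e_j$ is a power series. Since also $a\bar ff=c$, multiplication by $a\bar e_j$ preserves the expressions $Uf-V$ with $U,V\in\C[z]$, and raises their degrees by at most $j+d$. Therefore
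\[
w:=a^2e_{n+l}\bar e_n\bar e_l=Uf-V,\qquad \deg U,\ \deg V\le2(n+l)+2d.
\]
Both $w$ and its conjugate $\bar w=a^2\bar e_{n+l}e_ne_l$ are $O(z^{2(n+l)})$. From $a^2(f-\bar f)^2=b^2-4ac$ we have $\ord(f-\bar f)\le d$. So $U=(w-\bar w)/(f-\bar f)$ and $V=Uf-w$ have order at least $2(n+l)-d$. It follows that $\tau_{n,l}=V/U$ is $\infty$ or has degree at most $3d$. Moreover,
\[
\xi(\tau_{n,l})=\frac w{\bar w}=\frac{\xi(r_{n+l})}{\xi(r_n)\xi(r_l)},
\]
which is \eqref{eq:add}, because $\xi$ is injective.

Now let $r_n=P/Q$ in lowest terms. The nonzero polynomial $aP^2+bPQ+cQ^2=(Qf-P)\,a(Q\bar f-P)$ has degree at most $2\deg r_n+d$. By \eqref{eq:order} its order is at least $n+\deg r_n$. Hence $\deg r_n\ge n-d$.

Finally, the map $x\mapsto x\oplus x\oplus\tau_{n,n}$ is a step of degree at most $5d+2$. Its denominator does not vanish at $r_n$, by \eqref{eq:sec} and because $r_{2n}\ne\infty$. So the last assertion holds with $\theta=3/2$.
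\end{proof}

\medskip
\noindent{\bf Algorithm 3.1 (Newton--secant doubling)} Given a quadratic series $f$, an integer $N\ge1$ and a square matrix $Z$, compute $r_N(Z)$.
\begin{enumerate}
\item Set $n=1$ and form $r_1(Z)$.
\item For each binary digit of $N$ after the leading one, use \eqref{eq:add} to pass from $n$ to $2n$ and then, if the digit is $1$, from $2n$ to $2n+1$.
\end{enumerate}
\medskip

The corrections $\tau_{n,l}$ are found by scalar computations which do not involve $Z$. The algorithm uses $O(d\log(N+1))$ matrix products and inversions. Since \eqref{eq:add} is an identity of rational functions, the eigenvalues of $Z$ must avoid the finitely many zeros of the denominators that occur.

For $f=(1+z)^{1/2}$, the expansion $(1-f)^{2n}=P_n-Q_nf$ gives the $[n,n-1]$ approximants. Then $\tau_{n,l}=\infty$, and we recover the theorem of \cite{ian}. The $[n,n]$ approximants come from $(1-f)^{2n+1}$, and they already need a correction, namely $\tau_{n,l}=-1$.

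\section{Iterations generating Pad\'e approximants}\label{sec:pade}

In this section $f=g_1/g_0\in\C[[z]]$, where $g_0\ne0$ and $g_1$ are holonomic power series. We show that a polynomial relation between good approximants of $f$ must vanish to almost half of its weighted degree at $(f,\ldots,f)$. It then does so at the conjugates of $f$ as well, and Lemma \ref{lem:three} applies.

\subsection{A Wronskian inequality}

We use the following facts from \cite[Secs.~1.3, 1.4, 3.1, 3.2]{ps}. Let $c\in\C\cup\{\infty\}$, with local parameter $\zeta=z-c$ or $\zeta=1/z$. Let $\mathcal U_c$ be the ring of finite sums of formal expressions
\[
e^{q}\zeta^\lambda(\log\zeta)^j\phi(\zeta),
\]
where $q$ is a linear combination of negative rational powers of $\zeta$, $\lambda\in\C$, $j\ge0$ and $\phi\in\C((\zeta))$. This ring is a domain, its fraction field has constants $\C$, and it contains a full set of solutions of every linear differential equation over $K$. The differential field generated over $K$ by these solutions is the Picard--Vessiot field of the equation. It is unique up to differential isomorphism over $K$, and the fixed field of its differential Galois group is $K$.

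Fix an equation over $K$ satisfied by $1$, $z$, $g_0$ and $g_1$. Let $W\subset\mathcal U_0$ be its solution space, $\mathcal F$ its Picard--Vessiot field and $\Gamma$ its Galois group. Denote by $W^s$ the complex span of the products of $s$ elements of $W$. These spaces are finite dimensional and $\Gamma$-stable, and they increase with $s$.

For each $c$, fix a differential $K$-embedding into $\mathcal U_c$ of the differential ring generated by $K$ and $W$, taking the inclusion for $c=0$. For $u$ in this ring, let $v_c(u)$ be the least real part of an exponent of $\zeta$ occurring in $u$. Then $v_0=\ord$ on Laurent series, and
\[
v_c(u_1u_2)\ge v_c(u_1)+v_c(u_2),\qquad v_c(u_1+u_2)\ge\min\{v_c(u_1),v_c(u_2)\}.
\]
Let $\Sigma$ be the finite set made of $0$, $\infty$ and the singular points of the equation. The exponential parts $q$ that occur have bounded degree in $1/\zeta$. So there is $\kappa\ge0$ such that
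\begin{equation}\label{eq:kappa}
v_c(u')\ge v_c(u)-\kappa,\qquad v_c(g)\ge-\kappa s\quad(g\in W^s),\qquad c\in\Sigma.
\end{equation}

The following inequality is a form of the generalized Fuchs relation; compare \cite{bb,cc,osg}.

\begin{lemma}\label{lem:wr}
Let $U$ be a $\Gamma$-stable complex subspace of $W^s+zW^s+\cdots+z^hW^s$, with basis $u_1,\ldots,u_T$. Then
\[
\sum_{j=1}^Tv_0(u_j)\le T\bigl(h+|\Sigma|\kappa(s+T)\bigr).
\]
\end{lemma}
\begin{proof}
The Wronskian $\Omega$ of $u_1,\ldots,u_T$ is nonzero. Each element of $\Gamma$ multiplies it by a constant, so $\Omega'/\Omega\in K$. Solving this first order equation at $c$ gives $\Omega=e^q\zeta^\lambda\phi(\zeta)$, where $\phi$ is a power series with $\phi(0)\ne0$ and $\lambda$ is the residue of $d\Omega/\Omega$ at $c$. By the residue theorem, $\sum_cv_c(\Omega)=0$.

Outside $\Sigma$ the $u_j$ are power series, so $v_c(\Omega)\ge0$. For $c\in\Sigma$, expanding the determinant and using \eqref{eq:kappa} gives $v_c(\Omega)\ge\sum_jv_c(u_j)-\kappa T^2$. Moreover, $v_c(u_j)\ge-\kappa s$ for finite $c\in\Sigma$, and $v_\infty(u_j)\ge-\kappa s-h$. Using the last two bounds for $c\ne0$ and summing over $c$ proves the lemma.
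\end{proof}

\begin{lemma}\label{lem:W}
There is a constant $C>0$, depending only on $W$, for which the following hold.
\begin{enumerate}
\item[(a)] If $l\ge1$ is an integer, $0<\eta\le1$ and $s=l+\lceil2Cl/\eta\rceil$, then $\dim W^s\le(1+\eta)\dim W^{s-l}$.
\item[(b)] There are a nonzero $b\in\mathcal F$ and a $K$-linearly independent family $(\phi_\mu)$ in $\mathcal F$ such that, for all $s\ge1$ and $g\in W^s$, the element $b^sg$ is a finite sum $\sum_\mu p_\mu(z)\phi_\mu$ with polynomials $p_\mu$ of degree at most $Cs$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $s\mapsto\dim W^s$ is the Hilbert function of a graded algebra generated in degree one, so it is a polynomial for large $s$. Hence $\dim W^{s+1}\le(1+C/s)\dim W^s$ for all $s\ge1$. The ratio in (a) is then at most $\exp(Cl/(s-l))\le e^{\eta/2}\le1+\eta$.

For (b), let $\tau=(\tau_1,\ldots,\tau_k)$ be a transcendence basis of $\mathcal F$ over $K$, and let $\psi_1=1,\psi_2,\ldots,\psi_p$ be a basis of $\mathcal F$ over $\C(z,\tau)$. Multiplication by an element of $W$ is represented by a matrix over $\C(z,\tau)$. As $W$ is finite dimensional, these matrices have a common denominator $b\in\C[z,\tau]$ and numerators of bounded degree. Apply a product of $s$ of them to $\psi_1$. This gives (b), with the elements $\tau^\beta\psi_j$ as the family $(\phi_\mu)$.
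\end{proof}

\subsection{Independence of good approximants}

\begin{theorem}\label{thm:ind}
Let $f\in\C[[z]]$ be a quotient of holonomic series which is neither rational nor quadratic. Given $m\ge1$ and $\theta>1$, there is $\gamma>0$ such that the following holds for every $D\ge1$. If $r_1,\ldots,r_m\in K$ have degrees $n_1,\ldots,n_m$ and
\[
n_1\ge(2D)^\gamma,\qquad n_{i+1}\ge\theta n_i,\qquad\ord(f-r_i)\ge\bigl(2-(2D)^{-\gamma}\bigr)n_i,
\]
then $F(z,r_1,\ldots,r_m)\ne0$ for every nonzero $F\in\C[z,x_1,\ldots,x_m]$ of total degree at most $D$.
\end{theorem}
\begin{proof}
We use induction on $m$, the conclusion being trivial for $m=0$. The letter $C$ denotes constants depending only on $W$, $m$ and $\theta$. A quantity is \emph{polynomially bounded} if it is at most $(2D)^C$. Put $\delta=(2D)^{-\gamma}$. We shall need $n_1$ and $1/\delta$ to exceed finitely many polynomially bounded quantities, none of which depends on $\gamma$, and we take $\gamma$ large enough for this.

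Suppose that $F$ vanishes at $r=(r_1,\ldots,r_m)$. We may assume that $F$ is irreducible. Let $D_i=\deg_{x_i}F$. By the induction hypothesis, $D_m\ge1$. Set
\[
\mathcal B=\{\alpha\in\Z^m:0\le\alpha_i\le D_i\},\qquad N=|\mathcal B|,\qquad l=mD,\qquad h=\langle\bD,\bn\rangle\le ln_m.
\]
Let $\eps$ be given by Lemma \ref{lem:three}, let $\eta=\eps/(3Nl)$, and choose $s$ as in Lemma \ref{lem:W}(a). The numbers $1/\eps$, $N$, $s$ and $\dim W^s\le(s+1)^{\dim W}$ are polynomially bounded.

Let $\mathcal V$ be the space of polynomials $G=\sum_{\alpha\in\mathcal B}G_\alpha x^\alpha$ with $G_\alpha\in W^s$. Write $r_i=P_i/Q_i$ in lowest terms, and define
\[
\ev(G)=G(r)\prod_iQ_i^{D_i},\qquad U=\ev(\mathcal V),\qquad T=\dim U.
\]
The space $U$ satisfies the hypothesis of Lemma \ref{lem:wr}. Since $1,z\in W$, the kernel of $\ev$ contains $W^{s-l}F$. With $\omega=\dim W^{s-l}$, this gives
\begin{equation}\label{eq:T}
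T\le N\dim W^s-\omega\le(N-1+N\eta)\,\omega.
\end{equation}

\emph{Step 1: the kernel of $\ev$ is contained in $\mathcal F\cdot F$.} Let $G\in\mathcal V$ with $G(r)=0$. By Lemma \ref{lem:W}(b), $b^sG=\sum_\mu\phi_\mu H_\mu(z,x)$, where the complex polynomials $H_\mu$ have $x$-exponents in $\mathcal B$ and total degree at most $l+Cs$. The $\phi_\mu$ are independent over $K$, so $H_\mu(z,r)=0$ for every $\mu$.

Suppose that $F$ does not divide $H_\mu$. Take their resultant with respect to $x_m$, or $H_\mu$ itself if it does not involve $x_m$. This is a nonzero relation between $z,r_1,\ldots,r_{m-1}$ of degree at most $2D(l+Cs)$. That degree is polynomially bounded, which contradicts the induction hypothesis. So $F$ divides each $H_\mu$. Comparing degrees in the $x_i$, we see that the quotients lie in $\C[z]$. Hence $G\in\mathcal F\cdot F$.

\emph{Step 2: the expansion of $F$ at $(f,\ldots,f)$.} Write
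\[
F=\sum_{\alpha\in\mathcal B}F_\alpha(z,y)(x-y)^\alpha,\qquad F_\alpha\in\C[z,y],
\]
and let $\beta$ be any exponent with $F_\beta(z,f)\ne0$. We claim that $\beta$ satisfies \eqref{eq:half}. Consider the polynomials
\[
g\prod_i(g_0x_i-g_1)^{\alpha_i}=g\,g_0^{|\alpha|}(x-f)^\alpha,\qquad\alpha\in\mathcal B\setminus\{\beta\},
\]
where $g$ runs over a basis of $W^{s-l}$. They belong to $\mathcal V$ and are independent over $\C$. In every linear combination of them the coefficient of $(x-f)^\beta$ is zero. By Step 1, their span meets the kernel of $\ev$ only in $0$.

Their images can therefore be completed to a basis of $U$. The image belonging to $\alpha$ has $v_0\ge(2-\delta)\langle\alpha,\bn\rangle-\kappa s$, and every element of $U$ has $v_0\ge-\kappa s$. Since $\sum_{\alpha\in\mathcal B}\langle\alpha,\bn\rangle=Nh/2$, Lemma \ref{lem:wr} yields
\[
\omega\,(2-\delta)\Bigl(\frac{Nh}2-\langle\beta,\bn\rangle\Bigr)\le T\bigl(h+C(s+T)\bigr).
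\]
Dividing by $\omega$ and using \eqref{eq:T}, we obtain
\[
2\langle\beta,\bn\rangle-h\ge-N(\eta+\delta)h-2NC(s+T).
\]
We may assume that $\delta\le\eta$ and $n_m\ge6NC(s+T)/\eps$. The right-hand side is then at least $-\eps n_m$, as claimed.

\emph{Step 3: three points.} If $f$ is algebraic over $K$, its degree is at least three, and we let $y_1,y_2,y_3$ be distinct conjugates of $f$. If $f$ is transcendental, we take any three distinct elements of $K$. In both cases $F_\alpha(z,f)=0$ implies $F_\alpha(z,y_j)=0$. By Step 2, the hypothesis of Lemma \ref{lem:three} holds over an algebraic closure of $K$. Thus $F=0$, a contradiction.
\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
Let $f\in\C[[z]]$ be a nonrational quotient of two holonomic series. Then $f$ has a fast sequence of Pad\'e approximants, in the sense of \eqref{eq:pade}, if and only if $f$ is quadratic. If $f$ is not quadratic, then moreover:
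\begin{enumerate}
\item[(a)] every fast sequence $(r_k)$ satisfies
\[
\liminf_{k\to\infty}\frac{\ord(f-r_k)}{\deg r_k}<2;
\]
\item[(b)] if an iteration with finite memory generates nonconstant Pad\'e approximants $r_k$ of $f$ with $\deg r_{k+1}\ge\theta\deg r_k$ for a fixed $\theta>1$, then there is $c>0$ such that, for large $k$, its first $k$ steps use at least $ck^2$ multiplications and divisions.
\end{enumerate}
\end{theorem}
\begin{proof}
The quadratic case is Theorem \ref{thm:add}, so assume that $f$ is not quadratic.

Let $(r_k)$ be fast, with memory $m$. By Lemma \ref{lem:elim}, the functions $r_k,\ldots,r_{k+m}$ satisfy a relation whose degree is at most a number $D$ independent of $k$. Apply Theorem \ref{thm:ind} to these $m+1$ functions. For every large $k$, one of them has $\ord(f-r_j)<(2-(2D)^{-\gamma})\deg r_j$. This proves (a). By \eqref{eq:order}, it also shows that the $r_k$ are not all Pad\'e approximants.

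For (b), let $L_k$ be the largest number of multiplications and divisions in one of the steps $k,\ldots,k+m-1$. Lemma \ref{lem:elim} gives a relation between $r_k,\ldots,r_{k+m}$ of degree $D\le2^{C(L_k+1)}$. Theorem \ref{thm:ind} and \eqref{eq:order} force $\theta^k\le\deg r_k<(2D)^\gamma$. So $L_k\ge c'k-C'$ with $c'>0$, and summing over $k$ gives (b).
\end{proof}

\begin{Rem}\label{rem:lac}
Some hypothesis on $f$ is needed. The series $f=\sum_{j\ge0}z^{2^j}$ has the unit circle as a natural boundary, so it is not quadratic. Its partial sum of degree $2^k$ is a Pad\'e approximant of index $2^k$, and these sums are generated by $(x_1,x_2)\mapsto(x_1+x_2^2,x_2^2)$ starting from $(z,z)$.
\end{Rem}

\section{Iterations generating minimax approximants of $z^{-t}$}\label{sec:minimax}

Fix $0<t<1$ and $0<a\le b$. A real rational function $r=P/Q$ has type $(n-1,n)$ if $\deg P\le n-1$ and $\deg Q\le n$. We call it a \emph{multipoint Pad\'e approximant} of $z^{-t}$ on $[a,b]$ if $z^tr(z)-1$ has at least $2n$ zeros in $[a,b]$, counted with multiplicity. We shall use the formula
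\begin{equation}\label{eq:H}
(z^tr)'=z^{t-1}H/Q^2,\qquad H=z(P'Q-PQ')+tPQ.
\end{equation}
If $r\ne0$, then $H$ is a nonzero polynomial of degree at most $2n-1$.

For $a<b$, the relative minimax approximant of type $(n-1,n)$, which minimizes $\max_{[a,b]}|z^tr(z)-1|$, is of this kind. Indeed, it is nonzero, and if its defect is $j$, then by Chebyshev's alternation theorem the error has at least $2n-j$ zeros in $[a,b]$. By \eqref{eq:H} and Rolle's theorem it has at most $2(n-j)$. So $j=0$.

The interpolation nodes now move with $n$, and the argument of Section \ref{sec:pade} does not apply. We look instead at a small neighborhood of the branch point, where the nodes affect only the scale. Put
\[
p(\zeta)={}_0F_1(;1+t;\zeta),\qquad q(\zeta)={}_0F_1(;1-t;\zeta),\qquad\rho=p/q.
\]

\begin{lemma}\label{lem:limit}
Let $r$ be a multipoint Pad\'e approximant of type $(n-1,n)$ on $[a,b]$. Then $\deg r=n$ and $r(0)$ is finite and nonzero. There is a number $s=s(r)\in[tn^2/b,\,n^2/a]$ such that, along any sequence of such approximants with $n\to\infty$,
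\[
r(\zeta/s)/r(0)\to\rho(\zeta)
\]
uniformly in a fixed neighborhood of $\zeta=0$.
\end{lemma}
\begin{proof}
Write $r=P/Q$ in lowest terms, and let $\omega$ be the monic polynomial whose zeros are the $2n$ nodes. The function $(Qz^{-t}-P)/\omega$ is holomorphic off $(-\infty,0]$ and is $O(|z|^{-n-t})$ at infinity. Multiplying by $z^j$ and integrating around the cut, we get the usual orthogonality relations
\[
\int_{-\infty}^0x^jQ(x)\frac{|x|^{-t}}{\omega(x)}\,dx=0,\qquad j=0,\ldots,n-1.
\]
The weight is positive, so $Q$ has $n$ simple negative zeros. Normalize $Q(0)=1$. By Rolle's theorem, $H$ has degree $2n-1$ and all its zeros $c_1,\ldots,c_{2n-1}$ lie in $[a,b]$. In particular, $tP(0)=H(0)\ne0$.

A derivative has no residues, so \eqref{eq:H} gives $Q''/Q'=(t-1)/z+H'/H$ at each zero of $Q$. Hence the rational function $V$ defined by
\begin{equation}\label{eq:ode}
zQ''+\Bigl(1-t-z\frac{H'}H\Bigr)Q'=VQ
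\end{equation}
has poles only at the $c_j$. Comparing leading terms, $zV(z)\to-n(n-1+t)$ as $z\to\infty$. Therefore
\[
V(z)=\sum_j\frac{\beta_j}{c_j-z},\qquad\beta_j=c_j\frac{Q'(c_j)}{Q(c_j)}>0,\qquad\sum_j\beta_j=n(n-1+t).
\]
Define $s=V(0)=(1-t)Q'(0)$. Since $tn^2\le n(n-1+t)\le n^2$, the number $s$ lies in the stated interval. As $n\to\infty$ we have, uniformly for bounded $\zeta$,
\[
\frac{V(\zeta/s)}s\to1,\qquad\frac\zeta s\,\frac{H'(\zeta/s)}{H(\zeta/s)}\to0,\qquad\frac{H(\zeta/s)}{H(0)}\to1.
\]
The first limit uses $\beta_j>0$, and the other two use $n/s\to0$.

The zeros of $Q$ are negative, so $Y(\zeta)=Q(\zeta/s)$ satisfies $|Y(\zeta)|\le\exp(|\zeta|Q'(0)/s)=\exp(|\zeta|/(1-t))$. The functions $Y$ thus form a normal family. By \eqref{eq:ode}, every limit is an entire solution of $\zeta y''+(1-t)y'=y$ with $y(0)=1$, and hence equals $q$. Integrating \eqref{eq:H}, we find for small $\zeta$ that
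\[
\frac{r(\zeta/s)}{r(0)}=t\int_0^1u^{t-1}\frac{H(u\zeta/s)}{H(0)\,Y(u\zeta)^2}\,du\ \longrightarrow\ t\int_0^1\frac{u^{t-1}}{q(u\zeta)^2}\,du.
\]
A second solution of the limit equation is $\zeta^tp$, and Abel's formula gives $(\zeta^tp/q)'=t\zeta^{t-1}/q^2$. So the limit is $\rho(\zeta)$.
\end{proof}

We need the following special case of a theorem of Siegel \cite{sie}, of which Kolchin \cite{kol} gave a Galois-theoretic proof. If $2t\notin\Z$ and $\mu_1,\ldots,\mu_l$ are distinct positive numbers, then the $2l$ Bessel functions $J_t(\mu_iy)$, $Y_t(\mu_iy)$ are algebraically independent over $\C(y)$. Since $J_{-t}=\cos(\pi t)J_t-\sin(\pi t)Y_t$, the same holds with $J_{-t}$ in place of $Y_t$.

\begin{lemma}\label{lem:bessel}
If $t\ne1/2$, the functions $\rho(\lambda\zeta)$, $\lambda>0$, are algebraically independent over $\C(\zeta)$.
\end{lemma}
\begin{proof}
For $\zeta=-y^2/4$, the function $\rho(\lambda\zeta)$ is a nonzero constant times $y^{-2t}J_t(\sqrt\lambda\,y)/J_{-t}(\sqrt\lambda\,y)$. Adjoining $y^{2t}$ raises a transcendence degree by at most one. So, by Siegel's theorem, any $l$ of our functions have transcendence degree at least $l-1$ over $\C(\zeta)$.

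Suppose that $m$ of them are dependent. Multiplying $\zeta$ by a large constant gives a second dependent family, disjoint from the first. These $2m$ functions have transcendence degree at most $2m-2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $0<t<1$ and $0<a<b$. The following are equivalent:
\begin{enumerate}
\item[(a)] $t=1/2$;
\item[(b)] there is a fast sequence of relative minimax approximants of $z^{-t}$ on $[a,b]$, of types $(n_k-1,n_k)$;
\item[(c)] there is a fast sequence of multipoint Pad\'e approximants of $z^{-t}$ on $[a,b]$, of types $(n_k-1,n_k)$, with any choice of nodes at each step.
\end{enumerate}
\end{theorem}
\begin{proof}
Up to constant factors, the optimally scaled Newton iteration generates the relative minimax approximants of $z^{1/2}$ of types $(2^{k-1},2^{k-1}-1)$; see \cite[Thm.~1]{gaw1}. By the alternation theorem, their reciprocals are constant multiples of the minimax approximants of $z^{-1/2}$. So (a) implies (b), and we have seen that (b) implies (c).

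Assume (c) with $t\ne1/2$. Let $(r_k)$ be the sequence, $m$ the memory, and $s_k=s(r_k)$. By Lemmas \ref{lem:elim}(a) and \ref{lem:limit}, we may replace $(r_k)$ by $(r_{jk})$ and assume that $s_{k+1}\ge2s_k$. Let $D$ bound the degrees of the relations in Lemma \ref{lem:elim}(b). For $-1\le i\le m$, let $\mathcal V_{i,k}$ be the complex span of the monomials in $z,r_k,\ldots,r_{k+i}$ with all exponents at most $D$. Then
\begin{equation}\label{eq:dim}
\dim\mathcal V_{m,k}<(D+1)^{m+2}\qquad\text{for all }k.
\end{equation}

Let $\mathcal R_\mu$ be the complex algebra generated by $\zeta$ and the functions $\rho(\lambda\zeta)$ with $0<\lambda\le\mu$. We claim that, along a subsequence of the indices $k$, the space $\mathcal V_{i,k}$ contains $(D+1)^{i+2}$ functions which, in the variable $\zeta=s_{k+i}z$, converge uniformly near $0$ to linearly independent elements of $\mathcal R_1$. For $i=m$ this contradicts \eqref{eq:dim}.

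For $i=-1$ take $1,\zeta,\ldots,\zeta^D$. Suppose that the claim holds for $i-1$, with functions $u_{j,k}\to u_j$. In the new variable $\zeta=s_{k+i}z$ these functions read $u_{j,k}(\eps_k\zeta)$, where $\eps_k=s_{k+i-1}/s_{k+i}$. We may assume that $\eps_k\to\eps\in[0,1/2]$. We show first that, along a subsequence, their span has a basis converging to independent elements of $\mathcal R_{1/2}$.

If $\eps>0$, the limits $u_j(\eps\zeta)$ will do. Suppose that $\eps=0$. Let $J$ denote truncation of the Taylor series after degree $M$, where $M$ is so large that the $Ju_j$ are independent, and let $\|\cdot\|$ be the Euclidean norm of the coefficients. For large $k$, every $u$ in the span of the $u_{j,k}$ is bounded by $C\|Ju\|$ on a fixed disc. Put $\wt u(\zeta)=u(\eps_k\zeta)$. Then $\|J\wt u\|\ge\eps_k^M\|Ju\|$, and Cauchy's estimates give
\[
\max_{|\zeta|\le1}|\wt u-J\wt u|\le C'\eps_k^{M+1}\|Ju\|\le C'\eps_k\|J\wt u\|.
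\]
Choose a basis for which the polynomials $J\wt u$ are orthonormal. Along a subsequence it converges to an orthonormal family of polynomials in $\zeta$, and these lie in $\mathcal R_{1/2}$.

Now multiply the basis so obtained by $(r_{k+i}/r_{k+i}(0))^j$, $0\le j\le D$. By Lemma \ref{lem:limit}, these factors converge to $\rho(\zeta)^j$. By Lemma \ref{lem:bessel}, $\rho(\zeta)$ is transcendental over $\mathcal R_{1/2}$. So the limits of the products are independent elements of $\mathcal R_1$, which proves the claim.
\end{proof}

For $t=1/2$ we have $\rho(-y^2/4)=(\tan y)/y$, and Lemma \ref{lem:bessel} fails because of the duplication formula for the tangent.

\section{Applications}\label{sec:appl}

\subsection{The weighted geometric mean}

Consider a matrix iteration which starts from rational expressions in $A$ and $B$, stores a fixed number of matrices, and performs a bounded number of linear combinations, products and inversions per step. Its scalar coefficients may depend on $k$, on $t$ and on an interval $[a,b]$, $0<a<b$, containing the spectrum of $B^{-1}A$.

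\begin{Cor}
Let $0<t<1$. Suppose that the iterates are $A\,r_k(B^{-1}A)$, where the $r_k$ are multipoint Pad\'e or relative minimax approximants of $z^{-t}$ on $[a,b]$, of types $(n_k-1,n_k)$, and $n_{k+1}\ge\theta n_k$ with $\theta>1$. Then $t=1/2$.
\end{Cor}
\begin{proof}
Take $A=zI$ and $B=I$, and divide the iterates by $z$. The sequence $(r_k)$ is then fast, and Theorem \ref{thm:minimax} applies.
\end{proof}

So the midpoint is the only interior point of the geodesic $t\mapsto A\#_tB$ for which an iteration of this kind exists. The choice $t=1/p$ shows that, for inverse $p$th roots with $p>2$, the loss of minimax optimality noted in \cite{gaw2,gn} cannot be repaired by adding finitely many auxiliary sequences or by changing the parameters.

\subsection{Gaussian quadrature}

Let $\mu$ be a positive measure on the real line with infinite support and finite moments $\mu_j$, and put $f=\sum_j\mu_jz^j$. This series is not rational. The Gaussian rule with nodes $x_1,\ldots,x_n$ and weights $w_1,\ldots,w_n$ is encoded by $\sum_iw_i/(1-x_iz)$, which is a Pad\'e approximant of $f$ of index $n$. We call a sequence of rules fast if these functions form a fast sequence.

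\begin{Cor}
If the moments of $\mu$ satisfy a nontrivial linear recurrence with polynomial coefficients, then $\mu$ has a fast sequence of Gaussian rules if and only if $f$ is quadratic. Among the Jacobi, Laguerre and Hermite weights, this happens exactly for $(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta\in\{-\frac12,\frac12,\frac32,\ldots\}$.
\end{Cor}
\begin{proof}
The recurrence means that $f$ is holonomic, so the first assertion follows from Theorems \ref{thm:add} and \ref{thm:main}. It applies to all the classical weights. For the Laguerre and Hermite weights $f$ diverges, and hence is not algebraic.

For a Jacobi weight $w$, consider the Cauchy transform $S(z)=f(1/z)/z$. If $S$ is quadratic, its jump $\pm2\pi iw$ across $(-1,1)$ is the difference of the two roots. Then $w^2$ is rational, so $2\alpha$ and $2\beta$ are integers. If $\alpha$ or $\beta$ were an integer, $w$ would be analytic at the corresponding endpoint, and $S$ would have a logarithmic singularity there. So both belong to $\frac12+\Z$. Conversely, for such exponents $w$ is a polynomial times $(1-x^2)^{-1/2}$. Then $S=p_1(z)(z^2-1)^{-1/2}+p_2(z)$ with polynomials $p_1\ne0$ and $p_2$, which is quadratic.
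\end{proof}

\subsection{The logarithm and the exponential}

The series $\log(1+z)$ and $e^z$ are holonomic and transcendental. By Theorem \ref{thm:main}, their diagonal Pad\'e approximants, which underlie the standard algorithms for the matrix logarithm and exponential \cite{hig}, contain no fast sequence. An iteration with finite memory which runs through the $[2^k,2^k]$ approximants up to degree $N$ needs at least a constant times $(\log N)^2$ multiplications and divisions. For the square root, $O(\log N)$ suffice.

\section{Conclusions}\label{sec:concl}

Among the nonrational quotients of holonomic series, the coincidence found in \cite{ian} between a doubling iteration and a sequence of Pad\'e approximants characterizes the quadratic functions. The reason is Lemma \ref{lem:three}: the relation between consecutive iterates can vanish to the required order at two conjugates, but not at three. For the minimax approximants of $z^{-t}$, $0<t<1$, on a fixed interval, the square root is exceptional in the same way.

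Some questions are left open. All our results are in exact arithmetic, and we have not studied the numerical stability of Algorithm 3.1. Theorem \ref{thm:main}(a) gives a gap below $2$ which depends on the iteration, and we do not know whether there is a gap depending only on $f$. Finally, Remark \ref{rem:lac} shows that fast Pad\'e sequences exist outside the class considered here. It would be interesting to know whether they exist for any nonquadratic solution of a nonlinear algebraic differential equation.

\end{document}
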